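# Sharp moment conditions for bootstrap predictive inference in discrete-valued time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence interval for a model-based predictive probability can be obtained by simulating from the empirical transition matrix and refitting the model. We determine the moment conditions under which this bootstrap is valid for the conditional maximum likelihood estimator. The state space is countable, the score $s$ may be unbounded and the model may be wrong. For geometrically ergodic data, $E\|s\|^2\log^2(e+\|s\|)<\infty$ suffices. One logarithm is enough if the model is correct or the data are $\rho$-mixing. We also treat polynomial and stretched exponential return times. For instance, a correct model with bounded score needs a return-time moment of order $3/2$. All these conditions are optimal, even among processes for which the estimator is asymptotically normal. The proofs rest on a Gaussian tail bound for the nesting of loops in the path of an arbitrary positive recurrent chain.

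## 1. Introduction

Prediction sets for a discrete observation can rarely be given a prescribed coverage. Faymonville et al. (2025) therefore estimate the probability that the next observation falls into a chosen set, and attach a confidence interval to this estimate. To allow for a wrong parametric model, they generate bootstrap series from the empirical transition matrix.

Their main result on this scheme, Theorem 3.2(ii), is a bootstrap central limit theorem for the conditional maximum likelihood estimator. It assumes geometric ergodicity, a lag-one maximal correlation $\rho_1<1$, more than twelve moments of the observations, a square integrable score and a bound on the largest bootstrap score. Here we ask which assumptions are really needed.

The resampling scheme goes back to Kulperger and Prakasa Rao (1989) for finite chains; see Su et al. (2026) for finite controlled chains. Athreya and Fuh (1992) justified it for the transition probabilities of a countable chain. A score involves infinitely many transitions, including those that are hardly ever observed, and so needs other arguments. Schemes that resample whole excursions avoid this difficulty (Radulović 2004; Bertail and Clémençon 2006).

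The closest work is Bouzebda and Trevezas (2026). They study stationary means of *bounded* functions when the return time $\tau$ to a state has a finite second moment. They characterize bootstrap validity through a truncated moment of the fitted return time and express the excess bootstrap variance as a sum over loops. They also show that $E\tau^{5/2}<\infty$ suffices and that this exponent is sharp. Their loop identity is our starting point, and our counterexamples, like theirs, use walks on binary trees. The scores of the usual count models are unbounded, however. Moreover, a condition that serves all bounded functions cannot exploit the cancellation in the score of a correct model.

Table 1 lists our conditions. Each is sufficient, and none can be relaxed. The entry $5/2$ corresponds to the result of Bouzebda and Trevezas (2026). To our knowledge, all other entries are new.

| Dependence | Score | Any model | Correct model |
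|---|---|---|---|
| $E\tau^q<\infty$ | bounded | $q=5/2$ | $q=3/2$ |
| $E\tau^q<\infty$ | $E\Vert s\Vert^r<\infty$, $r>2$ | $q=\frac{5r-4}{2r-4}$ | $q=\frac{3r-4}{2r-4}$ |
| $E\exp(c\tau^b)<\infty$ | $E\Vert s\Vert^2\log^\kappa(e+\Vert s\Vert)<\infty$ | $\kappa=\frac{3+b}{2b}$ | $\kappa=\frac{1+b}{2b}$ |
| geometric ergodicity | as above | $\kappa=2$ | $\kappa=1$ |
| $\rho$-mixing | as above | $\kappa=1$ | $\kappa=1$ |

*Table 1. Optimal conditions for validity of the bootstrap.*

We also give a condition on the true chain that is necessary and sufficient for the bootstrap to be valid whatever irrelevant labels are attached to the excursions. The main new tool is Lemma A.6. It shows that the number of nested loops whose endpoints lie in two time windows of length $L$ is sub-Gaussian on the scale $\sqrt L$.

Section 2 describes the setting. Section 3 states the results and applies them to INAR and INARCH models. Section 4 covers higher orders and longer horizons, and Section 5 concludes. The proofs are in the Appendix.

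## 2. Prediction and the Markov Bootstrap

### 2.1. Predictive Probabilities

We observe $X_1,\dots,X_n$ from a process with countable state space.

**Assumption 1** (Data generating process). $(X_t,t\in\mathbb Z)$ is a stationary, irreducible and positive recurrent Markov chain with transition probabilities $p(x,y)$ and invariant law $\pi$.

Prediction uses a family of transition probabilities $p_\theta(x,y)$, $\theta\in\Theta$, which need not contain $p$. Put $\ell_\theta=\log p_\theta$. Functions of $(x,y)$ are considered only on the *possible* transitions, those with $p(x,y)>0$.

**Assumption 2** (Working model). The set $\Theta\subset\mathbb R^d$ is compact, each $p_\theta(x,y)$ is continuous in $\theta$, and the following hold.

(i) $E\ell_\theta(X_0,X_1)$ has a finite maximum, attained only at an interior point $\theta_0$.

(ii) On a ball $U$ around $\theta_0$, each $\ell_\theta(x,y)$ is twice continuously differentiable, and $E\sup_{\theta\in U}\|\nabla^2\ell_\theta(X_0,X_1)\|<\infty$.

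(iii) The score $s=\nabla\ell_{\theta_0}$ satisfies $E\|s(X_0,X_1)\|<\infty$, and $J=-E\nabla^2\ell_{\theta_0}(X_0,X_1)$ is positive definite.

Dominated convergence gives $Es(X_0,X_1)=0$. Let $\widehat\theta$ be a maximizer of $\sum_{t=2}^n\ell_\theta(X_{t-1},X_t)$. For a set $S$ and a state $x$, write $P_{S,x}(\theta)=\sum_{y\in S}p_\theta(x,y)$. The target of inference is $P_{S,x}(\theta_0)$.

### 2.2. Bootstrap Confidence Intervals

We study the procedure of Faymonville et al. (2025) without modification.

**Algorithm 2.1** (Markov bootstrap).

*Step 1:* Let $\widehat p_n(x,y)$ be the proportion of the observed transitions out of $x$ that lead to $y$. A row without observations may be defined arbitrarily.

*Step 2:* Generate $X_1^*,\dots,X_n^*$ from $\widehat p_n$, starting at $X_1$, at $X_n$ or at a randomly drawn observation. Compute the estimator $\widehat\theta^*$ from this series.

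*Step 3:* With $q^*_\alpha$ the conditional $\alpha$-quantile of $P_{S,x}(\widehat\theta^*)-P_{S,x}(\widehat\theta)$, report
$$\big[P_{S,x}(\widehat\theta)-q^*_{1-\delta/2},\ P_{S,x}(\widehat\theta)-q^*_{\delta/2}\big].\tag{2.1}$$

### 2.3. Excursions and Loops

Fix a state $a$. An *excursion* is a path from $a$ up to its first return to $a$. We write $\omega$ for a random excursion, $Q$ for its law and $\tau$ for its length. A *loop* is a path $\gamma=(x_0,\dots,x_k)$ of length $|\gamma|=k\ge1$ that has $x_k=x_0$ and avoids $a$.

A function $g$ of transitions is extended to paths by summation, $g(\gamma)=\sum_u g(x_{u-1},x_u)$. We write $p(\gamma)$ for the product of the transition probabilities along $\gamma$. For nonnegative or integrable $g$, the cycle formula states that $Eg(\omega)=E\tau\cdot Eg(X_0,X_1)$, where $E\tau=1/\pi(a)$.

Let $h(\gamma)$ be the probability that $\omega$ visits a state of $\gamma$, and define
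$$\Lambda(g)=\sum_\gamma\frac{p(\gamma)}{|\gamma|}\,h(\gamma)\,\|g(\gamma)\|^2\in[0,\infty].$$
The weights $p(\gamma)/|\gamma|$ form the usual Markov loop measure; see Lawler and Limic (2010, Chapter 9).

A *labelled version* of the chain is obtained as follows. At each visit to $a$, draw an independent label from a fixed law on $\mathbb N$, and attach it to the states visited before the next return. Algorithm 2.1 is run on the labelled states, while the likelihood ignores the labels. Labelling changes neither the return times, nor the scores, nor $\widehat\theta$.

## 3. Bootstrapping Conditional Maximum Likelihood Estimators

### 3.1. A Necessary and Sufficient Condition

If $E\|s(\omega)\|^2<\infty$, put
$$\Sigma=\frac{E[s(\omega)s(\omega)^\top]}{E\tau},\qquad V=J^{-1}\Sigma J^{-1}.$$
We are interested in the two statements
$$\sqrt n(\widehat\theta-\theta_0)\xrightarrow{d}\mathcal N(0,V),\tag{3.1}$$
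$$\sqrt n(\widehat\theta^*-\widehat\theta)\xrightarrow{d}\mathcal N(0,V)\quad\text{given the data, in probability}.\tag{3.2}$$

**Theorem 3.1** (Loop condition). *Suppose that Assumptions 1 and 2 hold and that $E\|s(\omega)\|^2<\infty$. Then (3.1) holds. Moreover:*

*(i) If $\Lambda(s)<\infty$, then (3.2) holds for the chain and for all its labelled versions.*

*(ii) If $\Lambda(s)=\infty$, there is a labelled version for which $\sqrt n(\widehat\theta^*-\widehat\theta)$ is not bounded in probability.*

No moment of $\tau$ beyond the first is assumed here.

### 3.2. Sharp Moment Conditions

Call the score *conditionally centered* if $E[s(X_0,X_1)\mid X_0]=0$. This is the case for a correct model in which $\sum_yp_\theta(x,y)=1$ may be differentiated term by term. For $\chi\in\{1,3\}$, $2<r\le\infty$ and $0<b\le1$, put
$$q=1+\frac{\chi}{2(1-2/r)},\qquad \kappa=\frac{\chi+b}{2b}.\tag{3.3}$$
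Let $\rho_k$ be the maximal correlation between $X_0$ and $X_k$.

**Theorem 3.2** (Bootstrap validity under moment conditions). *Suppose that Assumptions 1 and 2 hold. Take $\chi=3$, or $\chi=1$ if the score is conditionally centered. Each of the following conditions implies $E\|s(\omega)\|^2+\Lambda(s)<\infty$, and hence (3.1) and (3.2).*

*(a) $E\tau^q<\infty$ and $s(X_0,X_1)\in L^r$.*

*(b) $E\exp(c\tau^b)<\infty$ for some $c>0$, and $E\big[\|s(X_0,X_1)\|^2\log^\kappa(e+\|s(X_0,X_1)\|)\big]<\infty$.*

*(c) $\rho_k\to0$ and $E\big[\|s(X_0,X_1)\|^2\log(e+\|s(X_0,X_1)\|)\big]<\infty$.*

Geometric ergodicity gives the return-time condition in (b) with $b=1$; see Meyn and Tweedie (2009, Chapter 15).

**Theorem 3.3** (Optimality). *Let $\chi\in\{1,3\}$ and let $\psi\ge0$ be nondecreasing. In each case below there are an aperiodic chain and a one-parameter model with the following properties. Assumptions 1 and 2 and statement (3.1) hold, the model is correct and has a conditionally centered score if $\chi=1$, and $\sqrt n(\widehat\theta^*-\widehat\theta)$ is not bounded in probability.*

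*(a) If $\psi(x)=o(x^q)$, one can have $E\psi(\tau)<\infty$ and $s(X_0,X_1)\in L^r$.*

*(b) If $\psi(x)=o(x^2\log^\kappa x)$, one can have $E\exp(c\tau^b)<\infty$ for some $c>0$ and $E\psi(|s(X_0,X_1)|)<\infty$.*

*(c) For $\chi=b=1$, the chain in (b) can be taken reversible with $\rho_1<1$.*

For predictive inference we obtain the following.

**Corollary 3.4** (Confidence interval). *Suppose that the conditions of Theorem 3.1(i) or Theorem 3.2 hold. Let $P_{S,x}$ be differentiable at $\theta_0$ with $\nabla P_{S,x}(\theta_0)^\top V\nabla P_{S,x}(\theta_0)>0$. Then (2.1) covers $P_{S,x}(\theta_0)$ with probability tending to $1-\delta$. For an aperiodic chain, this also holds conditionally on $X_n=x$.*

**Remark 3.5** (Comparison with Theorem 3.2(ii) of Faymonville et al. 2025).

(i) Theorem 3.2(b) requires no $\rho$-mixing, no moments of $X_t$ and no condition on the bootstrap sample. Geometric ergodicity can be dropped as well.

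(ii) The limiting covariance stated there is an inverse expected Hessian. Under misspecification it has to be replaced by the sandwich matrix $V$, as in White (1982).

(iii) Their hypotheses are not sufficient even for a correct model. Take the chain in Theorem 3.3(c) with $\psi(x)=x^2$, and name its states by numbers in $[0,1]$. Its score at any $\theta$ is bounded by $2|s|$. Since the bootstrap uses only observed transitions, the largest bootstrap score is $o_P(\sqrt n)$. Thus their hypotheses hold, with smoothness read transition by transition and positive definiteness referring to $J$, but the conclusion fails. The logarithm in Theorem 3.2(c) is the optimal repair.

### 3.3. The INAR(1) and INARCH(1) Models

In the Poisson INAR(1) model, $p_\theta(x,\cdot)$ is the convolution of $\mathrm{Bin}(x,\alpha)$ and $\mathrm{Poi}(\beta)$. In the INARCH(1) model it is $\mathrm{Poi}(\beta+\alpha x)$. Let $\Theta\subset(0,1)\times(0,\infty)$ be compact. In both models,
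$$\|\nabla\ell_\theta(x,y)\|\le C(1+x+y),\qquad |\ell_\theta(x,y)|+\|\nabla^2\ell_\theta(x,y)\|\le C(1+x+y)^2.$$
For INARCH(1) this is immediate. For INAR(1), each term of the convolution obeys these bounds. The score is a weighted mean of the scores of the terms, and the Hessian is the weighted mean of their Hessians plus the covariance of their scores.

Suppose that $\theta_0$ is unique and interior and that $J$ is positive definite. Then (3.2) holds for every geometrically ergodic count chain satisfying Assumption 1 and
$$E[X_0^2\log^2(e+X_0)]<\infty.$$
This replaces $\rho$-mixing and more than twelve moments. If INARCH(1) is fitted and $E(X_1\mid X_0)=\beta_0+\alpha_0X_0$, as for INAR(1) data, the score is conditionally centered and one logarithm suffices.

## 4. Extensions

For a Markov process of order $k\ge2$, the results apply to the vectors $(X_t,\dots,X_{t-k+1})$ whenever these satisfy Assumption 1. A nonconstant chain of this form always has $\rho_1=1$, so removing the condition $\rho_1<1$ matters here.

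Corollary 3.4 uses only that the target is a differentiable function of $\theta$ with positive asymptotic variance. It therefore also covers model-based probabilities of events that involve several future observations.

## 5. Conclusions

Simulating from the empirical transition matrix requires more than asymptotic normality of the estimator, even when the model is correct. Table 1 gives the exact requirements. They are mild for the standard count models.

Our results concern pseudo series of length $n$ and convergence in probability. The condition $\Lambda(s)<\infty$ is necessary for validity over all labelled versions. We do not claim that it is necessary for each single chain.

## Appendix A. Auxiliary Results and Proofs

Throughout, $f$ and $g$ are real functions of transitions, and $c,C$ are positive constants that may change from line to line.

Let $\omega_1,\omega_2,\dots$ be the successive excursions of $(X_t)_{t\ge1}$. They are i.i.d. with law $Q$. Let $N^{(m)}$ be the table of transition counts of the first $m$ of them, and let $N^\gamma$ be that of a loop $\gamma$. Let $A_m(N)$ be the number of ordered $m$-tuples of excursions with table $N$.

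Normalizing the rows of $N^{(m)}$ gives a finite irreducible transition matrix $\widetilde p_m$, whose excursion law we denote by $\widehat Q_m$. The law fitted in this way to a single excursion $\omega$ is $\widehat Q_\omega$. An expression such as $\widehat Q_mg^2$ denotes the mean of $g(\cdot)^2$ under $\widehat Q_m$.

### A.1. The Second Moment of a Fitted Excursion

The first lemma is Theorem 3.1 of Bouzebda and Trevezas (2026). To be self-contained, we give a short different proof. It averages determinants over permutations, a device used for example by Hall et al. (2018).

**Lemma A.1.** *We have $\widehat Q_mg=m^{-1}\sum_{i\le m}g(\omega_i)$ and*
$$\widehat Q_mg^2=E[g(\omega_1)^2\mid N^{(m)}]+2R_m,\qquad R_m=\frac1m\sum_\gamma\frac{g(\gamma)^2}{|\gamma|}\,\frac{A_m(N^{(m)}-N^\gamma)}{A_m(N^{(m)})}.$$

**Proof:** View $N=N^{(m)}$ as a directed multigraph with distinguishable edges. A *pairing* $\sigma$ consists of a bijection from the incoming to the outgoing edges at every state other than $a$. It splits the edges into $m$ excursions $\omega_i^\sigma$ and some circuits $\Gamma$ avoiding $a$. Let $\mathcal S_k$ be the set of pairings with $k$ circuits.

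We use matrices indexed by edges. Let $K_\sigma(e,e')=\mathbf 1\{e'=\sigma(e)\}$, with zero rows for the edges entering $a$, and let $K$ be the average of the $K_\sigma$. Let $H(e,e')=1/m$ if $e$ enters $a$ and $e'$ leaves $a$, and $H(e,e')=0$ otherwise. Let $Z=\mathrm{diag}(\exp(yg(e)))$.

For $u\in\{0,1\}$, the determinant $\det(I-(K+uH)Z)$ is the average of $\det(I-(K_\sigma+uH)Z)$. To see this, expand in principal minors.

- If the edges indexing a minor enter distinct states, its rows are independent under a uniform pairing, and multilinearity applies.
- If two of them enter the same state, the minor of $K+uH$ has two equal rows. So does the minor of $K_\sigma+uH$ if that state is $a$. Otherwise, exchanging the images of the two edges changes its sign, so its average is zero.

Put $\varphi=\widehat Q_me^{yg}$, $\varphi_\sigma=m^{-1}\sum_ie^{yg(\omega_i^\sigma)}$ and $\Pi_\sigma=\det(I-K_\sigma Z)=\prod_\Gamma(1-e^{yg(\Gamma)})$. The matrix $H$ has rank one, $K$ has spectral radius below one, and $K_\sigma$ is nilpotent on the edges of the excursions. For small $y$, the matrix determinant lemma and the Neumann series therefore give
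$$\det(I-(K+H)Z)=(1-\varphi)\det(I-KZ),\qquad \det(I-(K_\sigma+H)Z)=(1-\varphi_\sigma)\Pi_\sigma .$$
Hence $\sum_\sigma\Pi_\sigma(\varphi-\varphi_\sigma)=0$. The coefficient of $y$ gives the first assertion. The coefficient of $y^2$ gives
$$\sum_{\sigma\in\mathcal S_0}\Big(\widehat Q_mg^2-\frac1m\sum_ig(\omega_i^\sigma)^2\Big)=\frac2m\sum_{\sigma\in\mathcal S_1}g(\Gamma)^2 .$$

A pairing in $\mathcal S_0$ corresponds to $m!$ ordered tuples of edge sequences. One in $\mathcal S_1$ corresponds to $m!\,|\Gamma|$ tuples that also include a rooted loop. Each tuple of state sequences with table $N$ arises from $\prod N_{xy}!$ tuples of edge sequences. Finally, $(\omega_1,\dots,\omega_m)$ is uniform given $N$. Division by $|\mathcal S_0|$ completes the proof. $\Box$

Averaging this identity over the data is also due to Bouzebda and Trevezas (2026, Lemma 6.1). We need the following consequence for unbounded $g$.

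**Lemma A.2.** *We have $E\widehat Q_\omega g^2=Qg^2+2\Lambda(g)$. If this is finite, then $\widehat Q_mg^2\to Qg^2$ almost surely.*

**Proof:** Let $H_m(\gamma)$ be the event that one of $\omega_1,\dots,\omega_m$ meets $\gamma$. It occurs exactly when $A_m(N^{(m)}+N^\gamma)>0$: either $\gamma$ can be spliced into an excursion, or the multigraph is disconnected. Since $P(N^{(m)}=N)=A_m(N)\prod p(x,y)^{N_{xy}}$, we obtain for every $F\ge0$
$$E[R_mF(N^{(m)})]=\frac1m\sum_\gamma\frac{p(\gamma)g(\gamma)^2}{|\gamma|}\,E[F(N^{(m)}+N^\gamma);H_m(\gamma)].\tag{A.1}$$
The choice $m=1$, $F=1$ proves the first assertion. If $\Lambda(g)<\infty$, then $ER_m\to0$ by dominated convergence, because $P(H_m(\gamma))/m\le\min(h(\gamma),1/m)$.

Conditioning on $\omega_{m+1}$ shows that (A.1) remains true with $N^{(m+1)}$ in place of $N^{(m)}$ inside $F$. On $H_{m+1}(\gamma)$, at least $m$ of the $m+1$ subsamples of size $m$ meet $\gamma$. By exchangeability,
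$$E[R_mF(N^{(m+1)})]\ge E[R_{m+1}F(N^{(m+1)})].$$
Thus $R_m$ is a nonnegative reverse submartingale for $\mathcal G_m=\sigma(N^{(m)},\omega_{m+1},\omega_{m+2},\dots)$. Doob's inequality gives $P(\sup_{k\ge m}R_k>\epsilon)\le ER_m/\epsilon\to0$.

The other term in Lemma A.1 equals $E[g(\omega_1)^2\mid\mathcal G_m]$. It tends to $Qg^2$ by reverse martingale convergence and the Hewitt–Savage law. $\Box$

### A.2. From Excursions to the Bootstrap Series

Write $T_n(f)=\sum_{t=2}^nf(X_{t-1},X_t)$, and $T_n^*(f)$ for its bootstrap version. Let $m_n$ be the number of excursions completed by time $n$, and let $k_n=\lfloor n\pi(a)\rfloor$. Then $m_n/n\to\pi(a)$ almost surely. The symbols $o_P$ and $O_P$ refer to the joint law of the data and the bootstrap.

**Lemma A.3.** *On a suitable probability space there are excursions $\omega_i^*$, conditionally i.i.d. with law $\widehat Q_{m_n}$, and integers $m_n^*\le n$ with $m_n^*=k_n+o_P(n)$, such that for every $f$*
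$$T_n(f)=\sum_{i\le m_n}f(\omega_i)+O_P(1),\qquad T_n^*(f)=\sum_{i\le m_n^*}f(\omega_i^*)+O_P(1).$$
*If $f(X_0,X_1)$ is integrable, then $T_n^*(f)/n\to Ef(X_0,X_1)$ in probability.*

**Proof:** Call a sequence of random paths *tight* if, for large $n$, it lies with arbitrarily high probability in a fixed finite set of possible paths. The piece of the data before the first visit to $a$ is tight. The piece after the last visit equals a given path $\eta$ with probability at most $p(\eta)$. The sum of $p(\eta)$ over all paths that start at $a$ and do not return is $E\tau$, so this piece is tight too. This proves the first expansion.

When both pieces lie in a fixed finite set, they add a bounded amount to finitely many counts, each of order $n$. Then $\widehat p_n$ and $\widetilde p_{m_n}$ have the same support, and their ratio on it is uniformly $1+O(1/n)$. The Kullback–Leibler divergence is $O(n^{-2})$ for each row, hence $O(1/n)$ for paths of length $n$. By Pinsker's inequality and coupling, we may assume that the bootstrap series is generated from $\widetilde p_{m_n}$ and continued indefinitely. Let $\omega_i^*$ be its excursions and $m_n^*$ the number completed by time $n$.

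Almost surely, $\widetilde p_m(\eta)\to p(\eta)$ for every finite path $\eta$. For integrable $f\ge0$, Lemma A.1 gives $\widehat Q_mf\to Qf$. Scheffé's lemma then yields
$$\sum_\omega f(\omega)\,|\widehat Q_m(\omega)-Q(\omega)|\to0\quad\text{a.s.}\tag{A.2}$$
The initial bootstrap piece is tight, because $X_1^*$ has law $\pi$ and the law of the path from a fixed state to $a$ converges. The final piece is tight by the bound used above and Scheffé's lemma, because $\sum_\eta\widetilde p_m(\eta)=\widehat Q_m\tau\to E\tau$. This proves the second expansion.

Given the data, couple each $\omega_i^*$ maximally with an excursion $\omega_i'$ of law $Q$, independently over $i$. The $\omega_i'$ are then i.i.d. and independent of the data. For integrable $f$, (A.2) gives $E^*|f(\omega_1^*)-f(\omega_1')|\to0$. Hence
$$\max_{k\le n}\Big|\sum_{i\le k}(f(\omega_i^*)-Qf)\Big|=o_P(n).$$
The choice $f=1$ gives $m_n^*=k_n+o_P(n)$, and the cycle formula gives the last assertion. $\Box$

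**Lemma A.4.** *If $\widehat Q_{m_n}(g^2\wedge n)\to\infty$ in probability along a subsequence, then $T_n^*(g)/\sqrt n$ is not bounded in probability.*

**Proof:** Pass to a subsequence along which the divergence is almost sure. Let $[x]=\max(-1,\min(x,1))$ and
$$\phi_n(y)=n\,\widehat Q_{m_n}[g/y]^2+n\,\big|\widehat Q_{m_n}[g/y]\big|.$$
This function is continuous and vanishes as $y\to\infty$. For each $C\ge1$ we have $\phi_n(C\sqrt n)\ge C^{-2}\widehat Q_{m_n}(g^2\wedge n)\to\infty$. So the largest root $y_n$ of $\phi_n=1$ satisfies $y_n/\sqrt n\to\infty$.

Put $\xi_i=g(\omega_i^*)/y_n$. Each of $P^*(|\xi_i|>1)$, $|E^*[\xi_i]|$ and $E^*[\xi_i]^2$ is at most $1/n$, where the brackets denote clipping. Since $m_n^*-k_n=o_P(n)$, truncation and Kolmogorov's inequality give $\sum_{i\le m_n^*}\xi_i-\sum_{i\le k_n}\xi_i=o_P(1)$.

Suppose that $T_n^*(g)=O_P(\sqrt n)$. Then $\sum_{i\le k_n}\xi_i=o_P(1)$. Along a further subsequence, this sum tends to zero in conditional probability for almost all data.

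The $\xi_i$ form a null array. By the degenerate convergence criterion (Kallenberg 2002, Chapter 5), the probability of $|\xi_1|>1$ and the mean and variance of $\xi_1\mathbf 1\{|\xi_1|\le1\}$ are then all $o(1/k_n)$. This gives $\phi_n(y_n)\to0$, a contradiction. $\Box$

We use Lemma A.4 together with the following observation. Call $\omega_i$ *isolated* if it shares no state except $a$ with the other excursions among $\omega_1,\dots,\omega_m$. The fitted rows at its states other than $a$ depend on $\omega_i$ alone. Hence, for every function $F\ge0$ of excursions,
$$\widehat Q_mF\ge\frac1m\sum_{i\le m:\ \omega_i\text{ isolated}}\widehat Q_{\omega_i}F.\tag{A.3}$$

**Proof of Theorem 3.1:** We first prove consistency by Wald's argument. Let $\theta\ne\theta_0$. Since $\ell\le0$, monotone convergence provides a neighborhood $O$ of $\theta$ and a constant $C$ such that $f=\max(-C,\sup_{\theta'\in O}\ell_{\theta'})$ has a smaller mean than $\ell_{\theta_0}$. Finitely many such neighborhoods cover the complement of any open ball around $\theta_0$. The ergodic theorem and Lemma A.3 now give $\widehat\theta\to\theta_0$ and $\widehat\theta^*\to\theta_0$ in probability.

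The same laws of large numbers apply to $\nabla^2\ell_{\theta_0}$. They also apply to $\sup_{\|\theta-\theta_0\|\le\epsilon}\|\nabla^2\ell_\theta-\nabla^2\ell_{\theta_0}\|$, whose mean vanishes as $\epsilon\to0$. Expanding the likelihood equations gives, with probability tending to one,
$$\frac{T_n(s)}{\sqrt n}=(J+o_P(1))\sqrt n(\widehat\theta-\theta_0),\qquad \frac{T_n^*(s)}{\sqrt n}=(J+o_P(1))\sqrt n(\widehat\theta^*-\theta_0).\tag{A.4}$$
Lemma A.3 and Anscombe's theorem give $T_n(s)/\sqrt n\xrightarrow{d}\mathcal N(0,\Sigma)$. This proves (3.1).

(i) By Lemma A.2 and Scheffé's lemma, $\sum_\omega\|s(\omega)\|^2|\widehat Q_m(\omega)-Q(\omega)|\to0$ almost surely. So the coupling in the proof of Lemma A.3 satisfies $E^*\|s(\omega_1^*)-s(\omega_1')\|^2\to0$.

Put $\bar s=\widehat Q_{m_n}s=m_n^{-1}\sum_{i\le m_n}s(\omega_i)$, which is $O_P(n^{-1/2})$. Kolmogorov's inequality gives
$$\max_{k\le n}\Big\|\sum_{i\le k}\big(s(\omega_i^*)-\bar s-s(\omega_i')\big)\Big\|=o_P(\sqrt n).$$
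Using it once more to replace $m_n^*$ by $k_n$, we get
$$T_n^*(s)-T_n(s)=\sum_{i\le m_n^*}s(\omega_i')+(m_n^*-m_n)\bar s+o_P(\sqrt n)=\sum_{i\le k_n}s(\omega_i')+o_P(\sqrt n).$$
The last sum is independent of the data, so the central limit theorem and (A.4) give (3.2).

Labelling replaces each loop by copies whose values of $h$ add up to $h(\gamma)$. It therefore leaves $\Lambda(s)$ unchanged, and the same proof applies.

(ii) Take a coordinate $g$ of $s$ with $\Lambda(g)=\infty$. Divide the labels into groups $j\ge1$, where group $j$ has probability $2^{-j}$, spread evenly over $K_j$ labels. By Lemma A.2 there is a constant $c_j$ such that
$$U_i=\mathbf 1\{\omega_i\text{ is in group }j\}\,\widehat Q_{\omega_i}(g^2\wedge c_j)$$
has mean at least $2j$. Choose increasing $n_j\ge c_j$ such that the average of $U_1,\dots,U_{m_{n_j}}$ exceeds $j$ with probability at least $1-1/j$. These choices do not involve the numbers $K_j$.

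Now take $K_j=jn_j^2$. With probability at least $1-1/j$, all excursions of group $j$ completed by time $n_j$ are isolated. By (A.3) and Lemma A.4, $T_n^*(g)/\sqrt n$ is not bounded in probability. The assertion follows from (A.4) and (3.1). $\Box$

### A.3. The Nesting of Loops

Write $\omega=(x_0,\dots,x_\tau)$. A time $t\in\{1,\dots,\tau-1\}$ is *fresh* if $x_t\notin\{x_0,\dots,x_{t-1}\}$. For fresh $t$, let $t^+\ge t$ be the last visit to $x_t$ before the path next enters $\{x_0,\dots,x_{t-1}\}$. Put
$$I_t=\{t,\dots,t^+\},\qquad \tau_t=t^+-t,\qquad Y_t=g(x_t,\dots,x_{t^+}).$$
The returns to $x_t$ cut the steps $t+1,\dots,t^+$ into pieces, which we call the *petals* of $t$.

If $t<t'\le t^+$ and $t'$ is fresh, then $I_{t'}$ contains no visit to $x_t$, so it lies within one petal of $t$. Any two of the intervals $I_t$ are therefore nested or disjoint. We call $t$ the *parent* of $t'$ if $I_t$ is the smallest of these intervals that strictly contains $I_{t'}$.

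The strong Markov property gives the following fact.

**(F)** *Condition on $x_0,\dots,x_t$ with $t$ fresh. The number of petals equals $k$ with probability $(1-u)u^k$, where $u<1$ is the probability of returning to $x_t$ before entering $\{x_0,\dots,x_{t-1}\}$. Given their number, the petals are i.i.d. with a law that does not depend on that number. The remainder $(x_{t^+},\dots,x_\tau)$ is independent of the petals and their number.*

**Lemma A.5.** $\Lambda(g)\le E\sum_{t\text{ fresh}}Y_t^2\le2\Lambda(g)$.

**Proof:** The first visit of $\omega$ to a loop occurs at a fresh time. Thus $\Lambda(g)=E\sum_t\Lambda_t$, where $\Lambda_t$ is the sum of $p(\gamma)g(\gamma)^2/|\gamma|$ over the loops that visit $x_t$ and avoid $x_0,\dots,x_{t-1}$.

Rotate each such loop to a uniformly chosen visit to $x_t$. This replaces the weight $1/|\gamma|$ by $1/k$, where $k$ is the number of these visits. Let $\mu_1,\mu_2$ be the first two moments of $g$ on a petal, and let $\nu=u/(1-u)$. Then
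$$\Lambda_t=\sum_{k\ge1}\frac{u^k}{k}\big(k\mu_2+k(k-1)\mu_1^2\big)=\nu\mu_2+\nu^2\mu_1^2 .$$
By (F), $E(Y_t^2\mid x_0,\dots,x_t)=\nu\mu_2+2\nu^2\mu_1^2$. If $u=0$, both quantities vanish, and if $\mu_2=\infty$, both are infinite. $\Box$

Let $L\ge1$ be an integer. Classify the fresh times with $L\le\tau_t\le\tau-L$ according to the pair $(\lfloor t/L\rfloor,\lfloor t^+/L\rfloor)$, and call the classes *$L$-bundles*. Let $B_L$ be the largest size of an $L$-bundle, or zero if there is none.

Trivially $B_L\le L$. The next lemma improves this to order $\sqrt L$ for every chain. It resembles the height bounds for random trees of Addario-Berry et al. (2013). The random marks in its proof play the role of the ghost field in percolation (Aizenman and Barsky 1987).

**Lemma A.6** (Gaussian bound for nested loops). *There are absolute constants $c,C>0$ such that, for all $L\ge1$ and $y\ge0$,*
$$P(B_L>y\sqrt L)\le Ce^{-cy^2}\,\frac{E[\tau;\tau\ge L]}{L}.$$

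**Proof:** Mark the times $1,\dots,\tau$ independently with probability $\epsilon$. We use three notions.

- A fresh $t$ is *active* if $\tau-\tau_t\ge L$ and $I_t$ contains a mark.
- A fresh $t$ is *split* if $t$ is marked or at least two of its petals contain marks.
- A *$k$-chain* is a sequence of active times $t_1,\dots,t_k$, each the parent of the next, whose intervals all contain the same marks.

Let $a_k$ be the expected number of $k$-chains. A chain is determined by its last element, so $a_k\le E\tau$.

Fix $t$. Condition on $x_0,\dots,x_t$ with $t$ fresh, on the remainder in (F), and on the marks of these two pieces outside $I_t$. The path on $I_t$ avoids $x_0,\dots,x_{t-1}$. The conditioning therefore determines the ancestors $t'$ of $t$, the numbers $\tau-\tau_{t'}$ and $\tau-\tau_t$, and whether $I_{t'}\setminus I_t$ contains a mark. So the event that $t$ ends a $k$-chain is the intersection of a determined event with the event that $I_t$ contains a mark.

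By (F), the number of marked petals is a thinned geometric variable, hence geometric. Let $v$ be the probability that it is positive. The conditional probabilities that $I_t$ contains a mark and that $t$ is split are
$$p_1=\epsilon+(1-\epsilon)v,\qquad p_2=\epsilon+(1-\epsilon)v^2 .$$
We have $p_2\ge\epsilon$, and $p_2\ge p_1^2$ by Jensen's inequality. Thus $p_2\ge\sqrt\epsilon\,p_1$. Summing over $t$, the expected number of $k$-chains that end in a split time is at least $\sqrt\epsilon\,a_k$.

A $(k+1)$-chain is determined by its first $k$ elements, and its $k$th element is not split. Hence $a_{k+1}\le(1-\sqrt\epsilon)a_k$.

The intervals of distinct split times contain distinct nonempty sets of marks, and any two of these sets are nested or disjoint. So there are at most twice as many split times as marks. Active times exist only if $\tau\ge L$, and therefore $\sqrt\epsilon\,a_1\le2\epsilon E[\tau;\tau\ge L]$. We conclude that
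$$a_{k+1}\le2\sqrt\epsilon\,e^{-k\sqrt\epsilon}\,E[\tau;\tau\ge L].\tag{A.5}$$

The intervals of an $L$-bundle are nested, since they have length at least $L$ and start less than $L$ apart. A fresh time whose interval lies between two of them belongs to the same bundle. The innermost interval has more than $L$ points, and the outermost has fewer than $2L$ additional points.

Let $1/L\le\epsilon\le1/2$. Given $\omega$, a bundle forms a chain with probability at least $(1-e^{-1})(1-\epsilon)^{2L}\ge\frac12e^{-4\epsilon L}$. If its size is at least $2k$, it then contains at least $k$ different $(k+1)$-chains. By (A.5),
$$P(B_L\ge2k)\le\frac{4\sqrt\epsilon}{k}\,e^{4\epsilon L-k\sqrt\epsilon}\,E[\tau;\tau\ge L].$$
For $8\sqrt L\le k\le L$, choose $\sqrt\epsilon=k/(8L)$. The bound becomes $e^{-k^2/(16L)}E[\tau;\tau\ge L]/(2L)$. For $k>L$ the probability is zero. Bounded values of $y$ are covered by $P(B_L>0)\le P(\tau\ge L)\le E[\tau;\tau\ge L]/L$. $\Box$

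Define the 3-variation of the partial sums of $g$ along $\omega$ by
$$W=\max_{0\le u_0<\dots<u_k\le\tau}\Big(\sum_i|g(x_{u_{i-1}},\dots,x_{u_i})|^3\Big)^{1/3}.$$
From now on, $L$ runs through the powers of two. Put $D=\sum_{L\le\tau}B_L(\tau/L)^{1/3}$.

**Lemma A.7.** *We have $Qg^2+\Lambda(g)\le12E[(1+D)W^2]$. Moreover:*

*(i) If $q>1$ and $E\tau^q<\infty$, then $ED^{2q}<\infty$.*

*(ii) $D\le Cz\sqrt\tau$ for a random variable $z$ with $Ee^{cz^2}<\infty$.*

**Proof:** Say that a fresh $t$ with $\tau_t\ge1$ has *scale* $L$ if $L\le\min(\tau_t,\tau-\tau_t)<2L$. From each $L$-bundle that contains times of scale $L$, select one of these times with the largest $|Y_t|$.

If $\tau_t<2L$, then $\lfloor t^+/L\rfloor-\lfloor t/L\rfloor\in\{1,2\}$. Sorting by this difference and by $\lfloor t/L\rfloor$ modulo 3 puts these selected intervals into six families, each consisting of disjoint intervals. If $\tau-\tau_t<2L$, then $t<2L$ and $t^+>\tau-2L$, which leaves at most six bundles.

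So the selected intervals form at most twelve families of disjoint intervals, each with at most $\tau/L$ members. By Hölder's inequality, the sum of $Y_t^2$ over one family is at most $(\tau/L)^{1/3}W^2$. Multiplying by $B_L$ and summing gives $\sum_tY_t^2\le12DW^2$. Lemma A.5 and $|g(\omega)|\le W$ prove the first assertion.

Put $z_L=B_L/\sqrt L$, so that $D=\tau^{1/3}\sum_{L\le\tau}L^{1/6}z_L$. For (ii), take $z=\sup_Lz_L$ and sum the bound of Lemma A.6 over $L$.

For (i), let $G=\sum_LL^qz_L^{12q}$. Lemma A.6 gives
$$EG\le C\sum_LL^{q-1}E[\tau;\tau\ge L]\le CE\tau^q.$$
Since $z_L\le G^{1/(12q)}L^{-1/12}$, we have $D\le C\tau^{5/12}G^{1/(12q)}$. Hence $D^{2q}\le C\tau^{5q/6}G^{1/6}\le C(\tau^q+G)$. $\Box$

**Proof of Theorem 3.2:** Let $g$ be a coordinate of $s$, and write $g_u=g(x_{u-1},x_u)$. By Lemma A.7, it suffices to show that $E[(1+D)W^2]<\infty$.

We always have $W^2\le(\sum_u|g_u|)^2\le\tau\sum_ug_u^2$. If $g$ is conditionally centered, its partial sums stopped at $\tau$ form a martingale. The inequalities of Lépingle (1976) and Burkholder bound the $L^\alpha$ norm of the 3-variation of a martingale by a constant times that of its square function, for $1<\alpha<\infty$. In that case,
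$$\|W\|_\alpha\le C_\alpha\Big\|\Big(\sum_ug_u^2\Big)^{1/2}\Big\|_\alpha.\tag{A.6}$$

(a) Let $R=\sum_u|g_u|^r$, which is integrable by the cycle formula. Hölder's inequality gives $\sum_ug_u^2\le\tau^{1-2/r}R^{2/r}$. For $r=\infty$, read $R^{2/r}$ as $\sup g^2$. Let $q'=2q/(2q-1)$. For either value of $\chi$, the bounds above give
$$\|W^2\|_{q'}\le C\big\|\tau^{(\chi+1)/2-2/r}R^{2/r}\big\|_{q'} .$$
By (3.3),
$$\frac{(\chi+1)/2-2/r}{q}+\frac2r=\frac1{q'},$$
so this norm is finite by Hölder's inequality. Lemma A.7(i) now gives $E[(1+D)W^2]\le\|1+D\|_{2q}\|W^2\|_{q'}<\infty$.

(b) Put $\Xi=1+z^2+\tau^b$ and $\overline W=W/\tau^{(\chi-1)/4}$. By Lemma A.7(ii), $\Xi$ has an exponential moment and $(1+D)W^2\le C\,\Xi^\kappa\overline W^2$. For each $x\ge1$ there is a variable $W_x$ with
$$\overline W\le2x\tau+W_x,\qquad EW_x^2\le CE\big[g(X_0,X_1)^2;|g(X_0,X_1)|>x\big].\tag{A.7}$$
For $\chi=3$, take $W_x^2=\sum_ug_u^2\mathbf 1\{|g_u|>x\}$. For $\chi=1$, split $g$ into $g\mathbf 1\{|g|\le x\}$ and $g\mathbf 1\{|g|>x\}$, and center both parts conditionally. The first part is bounded by $2x$, and (A.6) with $\alpha=2$ applies to the second.

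Using (A.7) with $x=e^{\epsilon i}$, we get
$$E[\Xi^\kappa\overline W^2]\le C\sum_{i\ge1}i^{\kappa-1}E[\overline W^2;\Xi\ge i]\le C\sum_{i\ge1}i^{\kappa-1}\Big(e^{2\epsilon i}E[\tau^2;\Xi\ge i]+EW_{e^{\epsilon i}}^2\Big).$$
The first terms are summable for small $\epsilon$, because $\tau\le\Xi^{1/b}$. The second terms are summable by the logarithmic moment condition.

(c) Let $P_0$ be the transition operator restricted to the states other than $a$, acting on $L^2(\pi)$. For functions $f_1,f_2\ge0$ of the state that vanish at $a$,
$$\langle f_1,P_0^kf_2\rangle\le E[f_1(X_0)f_2(X_k)]\le(1-\pi(a)+\rho_k)\|f_1\|_2\|f_2\|_2 .$$
So $\|P_0^k\|<1$ for some $k$, and these norms decay geometrically. Since $P(\tau>k+1)\le\|P_0^k\|/\pi(a)$, the return time has an exponential moment.

For a function $f\ge0$ of transitions, put $\bar f(y)=\sum_{y'}p(y,y')f(y,y')$. The cycle formula and the Cauchy–Schwarz inequality give
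$$\pi(a)Ef(\omega)^2=Ef(X_0,X_1)^2+2\sum_{k\ge0}E\big[f(X_0,X_1)P_0^k\bar f(X_1);X_1\ne a\big]\le CEf(X_0,X_1)^2 .$$
Taking $f=|g|\mathbf 1\{|g|>x\}$ and $W_x=f(\omega)$ proves (A.7) with $\overline W=W$. The argument for (b) then applies with $\chi=b=1$. $\Box$

### A.4. Optimality and Coverage

**Proof of Theorem 3.3:** *Step 1: A module.* Take integers $k\ge2$ and $l\ge1$ and reals $M\ge1$ and $\Delta\in[1/(2k),1/2]$, with $l\le2k/\Delta$. Put $\lambda=1-\Delta$ and $\eta=\Delta\lambda^k/4$.

A *module* is a binary tree with levels $1,\dots,k$, whose root has parent $a$. The chain moves on it as follows.

- From a vertex of level less than $k$, it goes to the parent with probability $1/(1+\lambda)$, and otherwise to a uniformly chosen child.
- From a leaf, it goes to the parent with probability $1/(1+\eta)$, and otherwise starts a *run*.
- A run passes through states $(\text{leaf},i,\pm)$, $i=1,\dots,l$, and then returns to the leaf.

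Under $p_\theta$, $\theta\in[-1,1]$, the $l$ signs of a run are independent, each positive with probability $e^{M\theta}/(2\cosh M\theta)$. Nothing else depends on $\theta$. For $\chi=1$, the true chain is $p_0$. For $\chi=3$, it chooses the first sign of each run fairly and repeats it throughout the run.

The score at zero is $s=\pm M$ on transitions into a signed state, and $s=0$ elsewhere. Moreover,
$$\ell_\theta-\ell_0=\theta s-\log\cosh(\theta s).\tag{A.8}$$

In the rest of this step, expectations are conditional on the excursion entering the module. Let $\zeta=\Delta^2/16$. Define $F=\lambda^{-i/2}$ on level $i$, with $F(a)=1$. At a signed state that is $i$ steps from returning to its leaf, put $F=\lambda^{-k/2}e^{\zeta i}$. In one step, the mean of $F$ is multiplied by

- $2\sqrt\lambda/(1+\lambda)\le1-\Delta^2/8$ at the levels below $k$;
- at most $\sqrt\lambda+\eta e^{\zeta l}\le1-\Delta/4$ at the leaves;
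- $e^{-\zeta}$ during a run.

All three factors are at most $e^{-\zeta}$. Optional stopping gives $Ee^{\zeta(\tau-1)}\le\lambda^{-1/2}\le1+\Delta$. Since $y^\alpha\le C_\alpha(e^y-1)$ for $\alpha\ge1$, it follows that
$$Ee^{\zeta(\tau-1)}\le2,\qquad E\tau^\alpha\le C_\alpha k^{2\alpha-1}\quad(\alpha\ge1).\tag{A.9}$$

Starting at level $i$, the expected number of runs before the parent is reached is $\lambda^{k-i}\eta$. Given the motion on the tree, the score sums of the runs are independent and centered, with variance $M^2l^{(\chi+1)/2}$. Hence
$$v:=Es(\omega)^2=\lambda^{k-1}\eta M^2l^{(\chi+1)/2}.$$
Likewise, at the first visit $t$ to a vertex of level $i$, the conditional mean of $Y_t^2$ for $g=s$ is $\lambda^{1-i}v$.

By the gambler's ruin formula on its ancestral line, a given vertex of level $i$ is visited with probability $(2/\lambda-1)/((2/\lambda)^i-1)\ge(\lambda/2)^i$. There are $2^{i-1}$ such vertices. Therefore
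$$E\sum_tY_t^2\ge k\lambda v/2\ge kv/4.\tag{A.10}$$

*Step 2: The chain.* For each $j\ge1$ we choose parameters for a module of type $j$, and we suppress their dependence on $j$. Put
$$n_j=\lceil M^4k^{16}\rceil,\qquad K_j=jn_j^2,\qquad w=\frac{j}{kv}.$$
Attach $K_j$ copies of this module to $a$, each entered with probability $w/K_j$. With the remaining probability, the chain stays at $a$.

Type $j$ contributes $j/k$ to $Es(\omega)^2$ and at most $Cwk$ to $E\tau$. It contributes $w\log(K_j/w)$ to the entropy of $p(a,\cdot)$. Its contribution to the expected sum of $\psi(|s|)$ over the nonzero scores of an excursion is
$$\frac{j\,\psi(M)}{M^2\,k\,l^{(\chi-1)/2}}.\tag{A.11}$$

For (a), take $\Delta=1/k$, $l=k^2$ and $M^{r-2}=2^{-j}k^\chi$, with $M=1$ if $r=\infty$. For finite $r$, (A.11) with $\psi(M)$ replaced by $M^r$ equals $j2^{-j}$, which is summable.

In this case $w$ is of order $jM^{-2}k^{-\chi-1}$. As $2q-2-\chi=2\chi/(r-2)$, (A.9) shows that the contribution to $E\tau^q$ is at most $Cj2^{2j/(r-2)}$, for all large $k$. Since $\psi(x)=o(x^q)$ and $w\to0$, the contribution to $E\psi(\tau)$ tends to zero as $k\to\infty$ with $j$ fixed.

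For (b), take
$$x=k^{2b/(1+b)},\qquad \Delta=\frac{x}{2k},\qquad M=e^{3x},$$
with $l=1$ if $\chi=1$ and $l=\lceil k/\Delta\rceil$ if $\chi=3$. Then $kl^{(\chi-1)/2}$ is of order $x^\kappa$, so (A.11) tends to zero as $k\to\infty$.

From $\lambda^{2k}\ge e^{-2x}$ we get $w\le Cje^{-4x}$. Also $\zeta=x^{1-1/b}/64$ and $\tau^b\le x+x^{1-1/b}\tau$. By (A.9), the contribution to $E\exp(\tau^b/64)$ is at most $Cwe^{x/64}$, which tends to zero.

In both cases $j/k$, $wk$ and $w\log(K_j/w)$ also tend to zero as $k\to\infty$. Choose $k=k_j$ so large that $M\ge1$, that $n_j$ increases, and that all the vanishing quantities above are at most $2^{-j-1}$. The chain is then irreducible, aperiodic and positive recurrent. It has the required moments, and $Es(\omega)^2<\infty$.

By (A.11) with $\psi(M)$ replaced by $M^2$, we have $0<Es(X_0,X_1)^2<\infty$. The mean of $\ell_0$ is finite, because row $a$ has finite entropy and every other row of $p_0$ contributes at most $\log3$. The score has mean zero by symmetry. So (A.8) verifies Assumption 2 with $\theta_0=0$, and (3.1) holds by Theorem 3.1.

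*Step 3: The bootstrap fails.* Consider the chain fitted to a single excursion $\omega$ of length $\tau$. Each transition $(y,y')$ of $\omega$ has stationary probability at least $1/\tau$ under this chain. By Kac's formula, the mean time needed to go from $y'$ to $y$ is at most $\tau$. Reading $\omega$ backwards, all mean hitting times of $a$ are at most $\tau^2$. The Markov property then gives $\widehat Q_\omega s^4\le CM^4\tau^8$.

By (A.9), $E[\widehat Q_\omega s^4;\text{type }j]\le Cn_j$. Next apply Lemmas A.2 and A.5 to the restriction of $s$ to the modules of type $j$. Together with (A.10), they give
$$E[\widehat Q_\omega s^2;\text{type }j]\ge wkv/4=j/4.$$

Let $U_i=\mathbf 1\{\omega_i\text{ has type }j\}\,\widehat Q_{\omega_i}(s^2\wedge n_j)$. Since $y^2\wedge n\ge y^2-y^4/n$, we have $EU_i\ge j/4-C$. Jensen's inequality gives $EU_i^2\le Cn_j$. By Chebyshev's inequality, the average of the first $\lfloor\pi(a)n_j/2\rfloor$ of these variables tends to infinity in probability.

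With probability tending to one, $\pi(a)n_j/2\le m_{n_j}\le n_j$ and all excursions of type $j$ completed by time $n_j$ use different copies. These excursions are then isolated. Now (A.3), Lemma A.4, (A.4) and (3.1) show that $\sqrt n(\widehat\theta^*-\widehat\theta)$ is not bounded in probability. This proves (a) and (b).

For (c) we have $l=1$. The transition graph is then a tree with a self-loop at $a$, so the chain is reversible. It is aperiodic and $\tau$ has an exponential moment, so it is geometrically ergodic (Meyn and Tweedie 2009, Chapter 15). A reversible, geometrically ergodic chain has $\rho_1<1$ (Roberts and Rosenthal 1997). $\Box$

**Proof of Corollary 3.4:** By (3.1), (3.2) and the delta method, the scaled estimation error and its bootstrap version have the same nondegenerate normal limit. Hence $\sqrt n\,q_\alpha^*$ converges in probability to the $\alpha$-quantile of that limit. This gives the first assertion.

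For the second, let $k=\lfloor n^{1/4}\rfloor$. Stationarity and integrability of $s$ give $T_n(s)-T_{n-k}(s)=o_P(\sqrt n)$. By aperiodicity, $P(X_n=x\mid X_1,\dots,X_{n-k})\to\pi(x)$ in $L^1$. So $T_n(s)/\sqrt n$ keeps its normal limit conditionally on $X_n=x$. This event has the fixed probability $\pi(x)>0$, so (A.4) and the convergence of the quantiles also remain valid under the conditioning. $\Box$
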